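\documentclass[conference,11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathcal Z}
\newcommand{\B}{\mathcal B}

\begin{document}
\title{Limits on Soft Straggler Thresholds in Deterministic
Distributed Linearly Separable Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many randomly ordered responses a master needs in distributed
linearly separable computation (DLSC) with $N$ workers, $K$ messages and $K_c$
demanded combinations. A response has $1/m$ the length of a message, any $S$
stragglers must be tolerated, and the load is $\frac KN(S+k)$, where $k=mK_c$.
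Mathew and Krishnan showed that locally recoverable codes often let the master
stop before $N-S$ responses. We bound how far this can go. Our converses assume
a finite field, a nondegenerate demand and sufficiently large $K$
($K\ge K_cN$ suffices under cyclic assignment). Put $t=N-S-k\ge1$ and
$d=\min\{k,t\}$, and let $u^*$ solve $u-d+d(1-\frac{tu}{Nd})_+^{N/t}=k$. Every
scheme, linear or not, needs more than $(1-\varepsilon)u^*$ responses, except
with probability at most $e^{-\varepsilon^2k}$. When $N/t$ is a fixed integer
and messages are long, a cyclic scheme based on product codes attains $u^*$ as
$k\to\infty$. When $N/t$ is an integer at least $3$ and the field is large, we
find the optimal completion-time distribution of scalar linear schemes exactly,
at every finite length. Splitting the messages further can strictly beat all
scalar linear schemes. Finally, when $S$ and $k$ are fixed positive fractions of
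$N$, the cut-set bound is asymptotically attainable if and only if $S+k$
divides $N$.
\end{abstract}

\section{Introduction}

A master that divides a computation among many workers must wait for the slowest
of them, the \emph{stragglers}, unless the work is assigned redundantly.
Gradient coding~\cite{Tandon} recovers a sum of $K$ messages from any $N-S$ of
$N$ workers, and the codes of~\cite{YeAbbe} also shorten each response by a
factor $m$. Short-Dot codes~\cite{ShortDot} and the DLSC problem~\cite{Wan}
concern $K_c$ linear combinations. Mathew and Krishnan~\cite{MK} use nested
cyclic codes to serve every demand from one cyclic assignment of load
$\frac KN(S+mK_c)$, and prove this load optimal among cyclic schemes for large
$K$.

Latency depends on typical arrival orders, which the worst-case guarantee does
not describe. Fractional repetition~\cite{Tandon}, its communication-efficient
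version~\cite{Kadhe}, and clustering~\cite{Ozfatura} all decode from many sets of
fewer than $N-S$ workers. Behrouzi-Far and Soljanin~\cite{BS} compare the mean
latency of replication schemes and find balanced disjoint batches best among
those they consider. The bounds in~\cite{BCC,WLS} treat random stragglers
without requiring worst-case tolerance. The closest work to ours is~\cite{MK},
which obtains a \emph{soft straggler threshold} from cyclic locally recoverable
codes (LRCs) at no cost in load, communication or worst-case tolerance. In its
twelve-worker example, simulation shows an $11.43\%$ lower mean latency than with
Reed--Solomon (RS) codes. No converse for the soft threshold is given there.

We ask how soft the threshold can be made under the same three constraints. Write
$k=mK_c$ and $t=N-S-k$. Thus $t$ is the number of workers that lack a given
fragment in the schemes of~\cite{MK}.

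\subsection*{Our Contributions}
All converse and optimality statements below are made under
Assumption~\ref{as}, which requires a nondegenerate demand and large $K$.
\begin{itemize}
\item We prove a lower bound $u^*$ on the number of random responses, valid for
nonlinear schemes and all $N,S,k$ with $t\ge1$ (Theorem~\ref{thm:converse}). If
$2k\ge N-S$, it shows that asymptotically no scheme saves more than $7.93\%$ of
the $N-S$ responses. This constant is sharp.

\item For $t\mid N$, we construct a scheme that attains $u^*$ when $N/t$ is
fixed, $k\to\infty$ and messages are long (Theorem~\ref{thm:product}). It can be
strictly faster than every scalar linear scheme.

\item For $t\mid N$, $N\ge3t$ and large fields, we construct a scalar linear
scheme whose completion time is stochastically smallest among all scalar linear
schemes (Theorem~\ref{thm:scalar}). For the demand and assignment of the LRC
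example in~\cite{MK}, the best possible latency reduction in this class is
$16.13\%$.

\item When $S$ and $k$ are fixed positive fractions of $N$, we show that the
cut-set bound $Nk/(S+k)$ is asymptotically attainable exactly when $S+k$ divides
$N$ (Theorem~\ref{thm:cutset}).
\end{itemize}

\subsection{Notation}
We write $[a:b]=\{a,\ldots,b\}$ and $x_+=\max\{x,0\}$. Calligraphic letters
denote sets and spaces, and $\F$ is a finite field. For a set function $h$, put
$h(i\mid\R)=h(\R\cup\{i\})-h(\R)$. We use \emph{Hoeffding's
comparison}~\cite[Theorem~4]{Hoeffding}: the expectation of a continuous convex
function of a hypergeometric variable is at most its expectation for the binomial
variable with the same number of draws and the same success fraction.

\subsection{System Model and Problem Formulation}
There are $K$ data fragments, with $N\mid K$, and fragment $e$ yields a message
$P_e\in\F^L$. The master wants $V=\mathbf A[P_0\ \cdots\ P_{K-1}]^T$, where
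$\mathbf A\in\F^{K_c\times K}$ has rank $K_c$. Fix $m\mid L$ and set
\[
k=mK_c,\qquad w=S+k,\qquad t=N-w,\qquad d=\min\{k,t\}.
\]
We assume $t\ge1$, since for $t=0$ every worker holds all the data. Each worker
$i\in[0:N-1]$ holds $M=Kw/N$ fragments and sends one response $Y_i\in\F^{L/m}$.
The response may be any function of $\mathbf A$ and the worker's messages. A set
$\R$ of workers \emph{decodes} if $Y_\R=(Y_i)_{i\in\R}$ determines $V$. Throughout,
a \emph{scheme} has this load and response length, and every set of $N-S$ workers
decodes. It is \emph{scalar} if each message is cut into $m$ submessages and each
response is a single linear combination of submessages. The schemes
of~\cite{MK} are scalar.

As in~\cite{MK}, an assignment is \emph{cyclic} if there is a $w$-set
$\mathcal S_0\subseteq\mathbb Z_N$ such that worker $i$ holds fragment $e$ exactly
when $(e+i)\bmod N\in\mathcal S_0$.

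Responses arrive in uniformly random order. Let $\R_u$ be the first $u$ workers to
respond, and let $U$ be the least $u$ for which $\R_u$ decodes. If computation
times are i.i.d.\ and continuous, the arrival order is independent of the sorted
times. A stochastically smaller $U$ then gives a stochastically smaller completion
time.

The \emph{holder set} of a fragment is the set of workers that hold it. Call a
holder set \emph{frequent} if at least $K_c$ fragments have exactly that holder
set.

\begin{assumption}\label{as}
(a) For each frequent holder set, the columns of $\mathbf A$ indexed by its
fragments have rank $K_c$. (b) Either the assignment is cyclic and all its holder
sets are frequent, or the assignment is arbitrary and $K\ge K_0(N)$, the constant
in Lemma~\ref{lem:family}.
\end{assumption}

Part (a) holds whenever any $K_c$ columns of $\mathbf A$ are independent. Every
assignment also has some demand satisfying (a), so our converses bound worst-case
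demands. Part (b) holds for all cyclic assignments when $K\ge K_cN$. The
constructions do not need Assumption~\ref{as}.

\section{Proposed Array DLSC Framework}

In this section, we give a general construction for $t\mid N$ and state the
converse. We then instantiate the construction twice, once with RS codes and once
with their products.

\subsection{General Construction and Converse}
Let $N=nt$, so that $n\ge2$. Arrange the workers in an $n\times t$ array, with
worker $a+nc$ in row $a\in[0:n-1]$ and column $c\in[0:t-1]$. Use the cyclic
assignment $\mathcal S_0=\{e:n\nmid e\}$. The workers of row $a$ then hold all
fragments except those of \emph{class} $a$, namely $\{e:n\mid e+a\}$. The load is
$K(1-1/n)=Kw/N$.

Choose $\ell$ with $m\ell\mid L$ and cut each message into $m\ell$ pieces. All
operations act identically on the coordinates of a piece, so we treat a piece as
one symbol. Let $X_a\in\F^{k\ell}$ be the contribution of class $a$ to the demand,
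so that $V=\sum_aX_a$.

Fix a vector space $\mathcal W$ and linear maps $\pi_i:\mathcal W\to\F^\ell$, one
for each worker. For linear maps $\Lambda_a:\F^{k\ell}\to\mathcal W$ to be chosen
below, worker $i$ in row $a$ sends
\begin{equation}\label{eq:enc}
Y_i=\pi_i\Big(\sum_{b\ne a}(\Lambda_a-\Lambda_b)X_b\Big)
=\pi_i(\Lambda_aV-Q),\qquad Q=\sum_b\Lambda_bX_b .
\end{equation}
The first expression does not involve $X_a$, so the worker can compute it. The
second shows that all rows see the same interference $Q$.

For a response set $\R$, let $\R^a$ be its part in row $a$. Put
$\pi_\R=(\pi_i)_{i\in\R}$, and define
\[
\rho(\R)=\frac1\ell\operatorname{rank}\pi_\R,\qquad
\Gamma(\R)=\sum_a\rho(\R^a)-\rho(\R).
\]
The vector $Y_\R$ lies in $\bigoplus_a\operatorname{Im}\pi_{\R^a}$. The quotient of
this space by $\operatorname{Im}\pi_\R$ has dimension $\ell\Gamma(\R)$. Passing to
the quotient removes $Q$ and leaves $\Theta_\R V$, the class of
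$(\pi_{\R^a}\Lambda_aV)_a$.

The map $\Theta_\R$ depends linearly on $(\Lambda_a)_a$. It ranges over all linear
maps from $\F^{k\ell}$ to the quotient, because $\mathcal W^n$ maps onto the
quotient. If $\Gamma(\R)\ge k$, some $k\ell\times k\ell$ minor of $\Theta_\R$ is
therefore a nonzero polynomial of degree $k\ell$ in the entries of the $\Lambda_a$.
Multiply one such minor for each $\R$ with $\Gamma(\R)\ge k$. The product has degree
at most $k\ell2^N$, so it is nonzero at some point over any field of larger size.
At that point all these maps $\Theta_\R$ are injective. This generic choice is the
usual one for maximally recoverable codes~\cite{GHJY}. We have proved the following.

\begin{theorem}\label{thm:general}
Let $t\mid N$, $m\ell\mid L$ and $|\F|>k\ell2^N$. For any maps $\pi_i$, there are
maps $\Lambda_a$, independent of the demand, for which every $\R$ with
$\Gamma(\R)\ge k$ decodes under \eqref{eq:enc}.
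\end{theorem}

A smaller field can be replaced by an extension of degree $r$, provided that
$m\ell r\mid L$.

Write $x_a=|\R^a|$. Both instantiations below have $\rho(\R^a)=\min\{x_a,d\}$ and
$\rho(\R)\le d$. These two properties imply that
\begin{equation}\label{eq:large}
|\R|\ge k+d\quad\text{and}\quad\max_ax_a\le|\R|-k
\qquad\Longrightarrow\qquad\Gamma(\R)\ge k .
\end{equation}
Indeed, if all $x_a\le d$, then $\sum_a\min\{x_a,d\}=|\R|\ge k+d$. If some $x_a>d$,
then $d=k$. The other rows contain at least $k$ responses in total, so the sum is
at least $2k$. Every set of $N-S=t+k$ workers satisfies the hypothesis of
\eqref{eq:large}. Hence both instantiations tolerate any $S$ stragglers.

We now turn to the converse, which does not require $t\mid N$. For real $u\ge0$, let
\begin{equation}\label{eq:G}
G(u)=u-d+d\Big(1-\frac{tu}{Nd}\Big)_+^{N/t}.
\end{equation}
This function is convex and strictly increasing, with $G(0)=0$ and
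$u-d\le G(u)\le u$. Thus $G(u^*)=k$ has a unique solution, and
$k\le u^*\le k+d\le2k$.

\begin{theorem}\label{thm:converse}
Under Assumption~\ref{as}, every scheme, linear or not, satisfies
\[
\Pr(U\le u)\le\exp\Big(-\frac{2(k-G(u))^2}{u}\Big)
\]
for all integers $1\le u\le u^*$. In particular,
$\Pr(U\le(1-\varepsilon)u^*)\le e^{-\varepsilon^2k}$ for $0<\varepsilon<1$.
\end{theorem}

Appendix~\ref{app:converse} contains the proof. To interpret the bound, let
$1+\gamma=1.8414\ldots$ be the positive root of $y+e^{-y}=2$. Since
$k=G(u^*)\le u^*-d+de^{-u^*/d}$ and $k\ge d$, we have $u^*/d\ge1+\gamma$.
Substituting this into the exponential term gives
\begin{equation}\label{eq:gamma}
u^*\ge k+\gamma d>k+0.841\min\{k,t\}.
\end{equation}

\subsection{RS- and Product-Based Constructions}
Fix distinct elements $\zeta_0,\ldots,\zeta_{t-1}\in\F$.

\subsubsection{Reed--Solomon-Based Construction}
Take $\ell=1$, and let $\mathcal W$ be the polynomials of degree less than $d$.
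Every worker in column $c$ evaluates at $\zeta_c$. The scheme is scalar. If
$C(\R)$ is the number of columns that $\R$ meets, then
\[
\Gamma(\R)=\sum_a\min\{x_a,d\}-\min\{C(\R),d\}.
\]
Workers in one column see identical interference, which permits decoding from
fewer than $k+d$ responses. Specifically, suppose that $|\R|=u<k+d$ and
$C(\R)\le u-k$. Then $x_a\le C(\R)<d$ for all $a$, so $\Gamma(\R)=u-C(\R)\ge k$.

For $u\ge k+d$, we use \eqref{eq:large}. The $n$ events $x_a>u-k$ are impossible
if $d=t$. If $d=k$, they are disjoint because $u-k\ge u/2$. Consequently,
$\Pr(U\le u)\ge F(u)$, where
\begin{equation}\label{eq:F}
F(u)=\begin{cases}
\Pr\big(C(\R_u)\le u-k\big),&u<k+d,\\[3pt]
\displaystyle1-n\sum_{x>u-k}\binom tx\binom{N-t}{u-x}\Big/\binom Nu,&u\ge k+d.
\end{cases}
\end{equation}
No other choice of assignment or scalar code improves any value of this
distribution function.

\begin{theorem}\label{thm:scalar}
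Let $N=nt$ for an integer $n\ge3$. Under Assumption~\ref{as}, every scalar scheme
satisfies $\Pr(U\le u)\le F(u)$ for all $u\in[1:N]$. If $|\F|>k2^N$, the RS-based
construction has $\Pr(U\le u)\ge F(u)$ for all $u$ and every demand.
\end{theorem}

The upper bound is proved in Appendix~\ref{app:scalar}. The remaining case $n=2$
has $w\mid N$ and is treated in Section~\ref{sec:cutset}.

\subsubsection{Product-Based Construction}
Take $\ell=d^{n-1}$. Let $\mathcal W$ be the polynomials in
$\xi_0,\ldots,\xi_{n-1}$ of degree less than $d$ in each variable. For the worker in
row $a$ and column $c$, the map $\pi_i$ substitutes $\xi_a=\zeta_c$ and returns the
$d^{n-1}$ coefficients of the result.

The kernel of $\pi_\R$ consists of the members of $\mathcal W$ that are divisible by
$\prod_{a+nc\in\R}(\xi_a-\zeta_c)$. Its dimension is $\prod_a(d-x_a)_+$. With
$y_a=\min\{x_a,d\}$, we obtain $\rho(\R^a)=y_a$ and
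\[
\Gamma(\R)=\sum_ay_a-d+d\prod_a\Big(1-\frac{y_a}d\Big).
\]
This expression is nondecreasing in each $y_a\in[0,d]$. We have $u^*\le nd$,
because $G(nd)=(n-1)d\ge k$: for $d=k$ use $n\ge2$, and for $d=t$ use $(n-1)t=w$.
When all $y_a$ equal $u^*/n$, the expression equals $G(u^*)=k$. Thus the master
decodes once every row has supplied at least $u^*/n$ responses.

Let $0<\varepsilon\le1$ and $u\ge(1+\varepsilon)u^*$. For $\R_u$, each $x_a$ is
hypergeometric with mean $u/n$. Hoeffding's comparison and the Chernoff bound give
\[
\Pr(x_a<u^*/n)\le\exp\Big(-\frac{(u-u^*)^2}{2nu}\Big)
\le\exp\Big(-\frac{\varepsilon^2k}{4n}\Big).
\]
A union bound over the rows yields the next result.

\begin{theorem}\label{thm:product}
Let $N=nt$ for an integer $n$, and let $\ell=d^{n-1}$, $m\ell\mid L$ and
$|\F|>k\ell2^N$. For every demand, the product-based construction satisfies
\[
\Pr(U>u)\le n\,e^{-\varepsilon^2k/(4n)}
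\]
for all $0<\varepsilon\le1$ and all integers $u\ge(1+\varepsilon)u^*$. Hence, under
Assumption~\ref{as}, $U/u^*\to1$ in probability as $k\to\infty$ with $n$ fixed, and
no scheme has an asymptotically smaller threshold.
\end{theorem}

\begin{cor}
Suppose that $2k\ge N-S$ and that Assumption~\ref{as} holds. For each fixed
$\varepsilon>0$, every scheme has
\[
U>(1-\varepsilon)\frac{1+\gamma}2(N-S)
\]
with probability tending to one as $k\to\infty$. The constant
$(1+\gamma)/2=0.9207\ldots$ cannot be increased.
\end{cor}
\begin{proof}
Here $d=t\le k$, so \eqref{eq:gamma} gives $u^*\ge\frac{1+\gamma}2(k+t)$. Apply
Theorem~\ref{thm:converse}. For sharpness, take $k=t$ and $N=nt$. Then $y=u^*/k$
solves $y+(1-y/n)^n=2$, so $y\to1+\gamma$ as $n\to\infty$. Apply
Theorem~\ref{thm:product} for each fixed $n$.
\end{proof}

\subsection{Computation-Latency Analysis}
Consider the example of~\cite{MK}, with $N=K=12$, $S=5$, $K_c=3$ and $m=1$. Here
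$t=4$ and $n=d=3$. The LRC assignment of~\cite{MK} is exactly our array assignment.
It has three holder sets with four fragments each, and the demand is a Vandermonde
matrix with distinct nodes. Thus Assumption~\ref{as} holds. Equation~\eqref{eq:F}
gives
\[
F(4)=0,\qquad F(5)=\frac{\binom42\binom65}{\binom{12}5}=\frac1{22},\qquad
F(6)=1-\frac{3\binom82}{\binom{12}6}=\frac{10}{11},\qquad F(7)=1 .
\]
For shifted-exponential computation times with shift $\tau$ and rate $\lambda$, the
mean latency is
\[
\tau+\frac1\lambda\sum_{u=0}^{N-1}\frac{\Pr(U>u)}{N-u}.
\]
With $\tau=0.4$~s and $\lambda=0.4$~s$^{-1}$, as in~\cite{MK}, we obtain the
following comparison.
\begin{center}
\begin{tabular}{lccc}
\toprule
Scheme&$\Pr(U<7)$&Mean latency&Reduction\\
\midrule
RS scheme of~\cite{MK}&$0$&$2.450$ s&--\\
LRC scheme of~\cite{MK} (as simulated there)&$67.67\%$&$2.17$ s&$11.43\%$\\
Theorem~\ref{thm:scalar}&$90.91\%$&$2.055$ s&$16.13\%$\\
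\bottomrule
\end{tabular}
\end{center}
The last row is attained over an extension of the field $\F_{13}$ used
in~\cite{MK}. It is optimal among scalar schemes on this assignment. For $K\ge36$
and demands satisfying Assumption~\ref{as}(a), it is optimal among scalar schemes
on all cyclic assignments.

Now scale the example, keeping $S=5N/12$ and $k=N/4$ as $N\to\infty$. For $u=pN$,
the law of large numbers gives $(u-C(\R_u))/N\to p^2-p^3/3$. This limit is at most
$5/24<1/4$ for $p\le1/2$. Hence $F(N/2-1)\to0$, whereas $F(N/2)\to1$. The optimal
scalar threshold is therefore $N/2$. In contrast, $u^*=3ky$, where $y=0.6527\ldots$
is the root of $3y^2-y^3=1$ in $[0,1]$. The limiting values of $U/N$ are
\[
\underbrace{0.5833}_{\text{hard threshold}}\ >\
\underbrace{0.5}_{\text{best scalar scheme}}\ >\
\underbrace{0.4895}_{\text{best of all schemes}}.
\]
Thus splitting messages into more than $m$ pieces strictly lowers the optimal soft
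threshold, although it is not needed to reach the load $M$.

\section{Attainability of the Cut-Set Bound}\label{sec:cutset}

Under Assumption~\ref{as}, a decoding set must contain $k$ holders of each fragment
in the family of Appendix~\ref{app:entropy}. Averaging over this family gives the
\emph{cut-set bound} $U\ge Nk/w$. In the scaled example this is $0.375N$, well below
the true optimum. We now determine when the bound is tight.

If $w\mid N$, one can use the known fractional repetition
construction~\cite{Tandon,Kadhe}. Let $\mathcal S_0$ be the multiples of $N/w$. The
workers form $N/w$ clusters of size $w$, which hold disjoint sets of fragments. Each
cluster encodes its contribution to $V$ with a $[w,k]$ RS code, for which
$|\F|\ge w$ suffices. The master decodes once every cluster has supplied $k$
responses.

\begin{theorem}\label{thm:cutset}
Consider schemes satisfying Assumption~\ref{as}, linear or not.
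\begin{enumerate}
\item[(a)] If $w\mid N$, $|\F|\ge w$ and computation times are i.i.d., fractional
repetition has the stochastically smallest completion time.
\item[(b)] Fix rationals $\sigma,\kappa>0$ with $\omega=\sigma+\kappa<1$, and let
$N\to\infty$ with $S=\sigma N$ and $k=\kappa N$. If $1/\omega$ is an integer,
fractional repetition has $U/N\to\kappa/\omega$ in probability. Otherwise there is
$\eta_0=\eta_0(\sigma,\kappa)>0$ such that every sequence of schemes satisfies
\[
\Pr\big(U\le(\kappa/\omega+\eta_0)N\big)\to0 .
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:cutset} for the proof. Part (a) is a short application of
Finner's inequality~\cite{Finner}, and gives a coded, distributional counterpart of
the comparisons in~\cite{BS}. The main content is the gap in part (b).

\section{Conclusion}
We bounded the benefit of a soft straggler threshold at the load
$\frac KN(S+mK_c)$, for nondegenerate demands and large $K$. When $t\mid N$ and
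$N\ge3t$, we found the exact optimum over scalar schemes. For fixed integer $N/t$,
we found the asymptotic optimum over all schemes. When $w\mid N$, fractional
repetition is optimal. If neither $t$ nor $w$ divides $N$, our lower bounds still
apply, but we have not determined the optimum. We have also not tried to minimize
the field size or the number of pieces per message.

\subsection*{AI Statement}
This manuscript, including its proofs, was produced by an AI system, Anthropic's
Claude.

\appendices

\section{Entropy Constraints at the Given Load}\label{app:entropy}

We measure entropy in units of $(L/m)\log|\F|$, so that a response has entropy at
most one.

\begin{lem}\label{lem:family}
There is a constant $K_0(N)$ for which the following holds. Under
Assumption~\ref{as}, every scheme has distinct frequent holder sets $\T_j$ of size
$w$, and positive weights $\nu_j$ of sum one, such that
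\begin{equation}\label{eq:balance}
\sum_{j:\,i\in\T_j}\nu_j=\frac wN\qquad\text{for every worker }i.
\end{equation}
\end{lem}
\begin{proof}
In the cyclic case, the holder sets are the cyclic shifts of one $w$-set. Give them
equal weights.

In the general case, we first show that a frequent holder set has at least $w$
members. Choose $K_c$ of its fragments with independent demand columns. Make their
messages independent and uniform, and set all other messages to zero. Then $V$ has
entropy $k$. If there were fewer than $w$ holders, some $S$ stragglers would leave
fewer than $k$ of them, and decoding would be impossible.

At most $b=N2^N$ fragments have infrequent holder sets. The holder-set sizes of all
fragments sum to $NM=Kw$, so at most $bw$ fragments have more than $w$ holders. Thus
all but at most $b(N+1)$ fragments have frequent holder sets of size exactly $w$.
Average the indicator vectors of the holder sets over these fragments. Since each
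worker holds $Kw/N$ fragments, the average is within $O_N(1/K)$ of
$(w/N,\ldots,w/N)$. There are only finitely many families of subsets of $[0:N-1]$,
and their convex hulls are closed. For $K\ge K_0(N)$, the convex hull of the present
family must therefore contain $(w/N,\ldots,w/N)$. Discard the sets of weight zero.
\end{proof}

Fix this family, and let $\Z_j$ be the complement of $\T_j$. Then $|\Z_j|=t$, and
each worker lies in sets $\Z_j$ of total weight $t/N$.

For each $j$, choose $K_c$ fragments with holder set $\T_j$ and independent demand
columns. Make the chosen messages independent and uniform, and set the rest to zero.
Let $V_j$ be the contribution to $V$ of the $j$th group of messages. It determines
those messages. The $V_j$ are independent and uniform, each has entropy $k$, and
$V=\sum_jV_j$. Define
\[
f(\R)=H(Y_\R),\qquad g(\R)=H(Y_\R\mid V),\qquad h(\R)=\min\{g(\R),d\}.
\]
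All three functions are monotone and submodular, vanish on the empty set, and have
increments at most one.

\begin{lem}\label{lem:entropy}
For every $j$, the following statements hold.
\begin{enumerate}
\item[(i)] If $i\in\T_j\setminus\R$ and $|\R\cap\T_j|<k$, then $f(i\mid\R)=1$.
\item[(ii)] If $\R\subseteq\Z_j$, then $g(\R)=f(\R)$. If also $|\R|\le d$, then
$h(\R)=|\R|$.
\item[(iii)] If $\R$ decodes, then $|\R\cap\T_j|\ge k$ and $h(\R)\le|\R|-k$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $V_{-j}=(V_l)_{l\ne j}$. This vector determines $Y_{\Z_j}$ and is independent of
$V$. Hence every decoding set $\R$ satisfies
\begin{equation}\label{eq:cut}
H(Y_{\R\cap\T_j}\mid V_{-j})\ge k .
\end{equation}
For any $k$-set $\B\subseteq\T_j$, the set $\B\cup\Z_j$ has $N-S$ members and
decodes. By \eqref{eq:cut}, the responses in $\B$ are conditionally independent given
$V_{-j}$, each with conditional entropy one. To prove (i), choose $\B$ containing
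$(\R\cap\T_j)\cup\{i\}$. Then
\[
H(Y_i\mid Y_\R)\ge H(Y_i\mid Y_{\R\cap\T_j},V_{-j})=1 .
\]
Every worker belongs to some $\T_j$, so (i) gives $f(\R)=|\R|$ whenever $|\R|\le k$.
Since $Y_{\Z_j}$ is independent of $V$, (ii) follows. Finally, (iii) follows from
\eqref{eq:cut} and from $g(\R)=f(\R)-k$ for a decoding set.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

By Lemma~\ref{lem:entropy}(iii), early decoding requires $h(\R_u)$ to be small. We
show that $h$ grows quickly under random arrivals. The averaging is in the spirit of
Han's inequality~\cite{Han} and of random sampling in matroids~\cite{Karger}.

Put $\alpha=t/N$ and $\Delta(\R)=d-h(\R)$. Fix an $s$-set $\R$ with $\Delta(\R)>0$,
and let $r_j=|\R\cap\Z_j|$. Lemma~\ref{lem:entropy}(ii) gives $r_j\le d-1$ for every
$j$. Since $\sum_j\nu_jr_j=\alpha s$, it follows that $d-\alpha s\ge1$.

Every $(d-r_j)$-set $\B\subseteq\Z_j\setminus\R$ has $h(\R\cup\B)=d$, again by
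Lemma~\ref{lem:entropy}(ii). Submodularity gives
$\sum_{i\in\B}h(i\mid\R)\ge\Delta(\R)$. Averaging over $\B$, we obtain
\[
\sum_{i\in\Z_j\setminus\R}h(i\mid\R)\ge\Delta(\R)\,\frac{t-r_j}{d-r_j}.
\]
The function $r\mapsto(t-r)/(d-r)$ is convex for $r<d$, because $t\ge d$. Average
over $j$ with weights $\nu_j$ and apply Jensen's inequality:
\[
\alpha\sum_{i\notin\R}h(i\mid\R)\ge\Delta(\R)\,\frac{t-\alpha s}{d-\alpha s}.
\]
As $t-\alpha s=\alpha(N-s)$, the next random response increases $h$ by at least
$\Delta(\R)/(d-\alpha s)$ in expectation.

Write $D_s=\E\Delta(\R_s)$ and $z_s=d-\alpha s$. If $z_s<1$, we have shown that
$D_s=0$, and hence $D_{s+1}=0$. Otherwise, Bernoulli's inequality gives
\[
D_{s+1}\le D_s\Big(1-\frac1{z_s}\Big)
\le D_s\Big(1-\frac\alpha{z_s}\Big)^{1/\alpha}
=D_s\Big(\frac{z_{s+1}}{z_s}\Big)^{1/\alpha}.
\]
Starting from $D_0=d$, induction yields $D_u\le d(1-\alpha u/d)_+^{1/\alpha}$.
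Equivalently,
\[
\E h(\R_u)\ge u-G(u).
\]

Replacing one member of a set changes $h$ by at most one. Expose the $u$ arrivals
one at a time. Two choices for the next arrival can be coupled by transposing those
two workers, so that the final sets differ by at most one replacement. Each increment
of the Doob martingale of $h(\R_u)$ therefore lies, conditionally on the past, in an
interval of length at most one. The Hoeffding--Azuma inequality~\cite{McDiarmid}
gives
\[
\Pr\big(h(\R_u)\le\E h(\R_u)-v\big)\le e^{-2v^2/u},\qquad v\ge0.
\]
Decoding requires $h(\R_u)\le u-k$, so $v=k-G(u)$ proves the first claim. If
$u\le(1-\varepsilon)u^*$, convexity gives $G(u)\le(1-\varepsilon)k$. Together with
$u\le2k$, this proves the second. \qed

\section{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

We treat the two ranges in \eqref{eq:F} separately. The assignment is not assumed to
be the array assignment. The array serves only to define the comparison process $C$.

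\emph{The range $u<k+d$.} In a scalar scheme, $f$ and $g$ are ranks of sets of
vectors, the latter modulo the demand space. Thus $h$ is integer valued. Suppose that
$h(\R)=r<d$, and let
\[
\overline\R=\{i:h(i\mid\R)=0\}.
\]
By submodularity, $h(\overline\R)=r$. Lemma~\ref{lem:entropy}(ii) then gives
$|\overline\R\cap\Z_j|\le r$ for every $j$. Averaging over $j$ yields
$|\overline\R|\le nr$.

Conditionally on the first $s$ arrivals, if $h(\R_s)=r<d$, the next arrival therefore
increases $h$ with probability at least $(N-nr)/(N-s)$. When $C(\R_s)=r$, the column
count increases with exactly this probability. Both processes start at zero and move
in steps of zero or one. Drive them with a common uniform random variable at each
step. In this coupling, the first process is always at least the minimum of $d$ and
the second. Since $u-k<d$, Lemma~\ref{lem:entropy}(iii) gives
\[
\Pr(U\le u)\le\Pr\big(h(\R_u)\le u-k\big)\le\Pr\big(C(\R_u)\le u-k\big)=F(u).
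\]

\emph{The range $u\ge k+d$.} If $d=t$, then $F(u)=1$ and there is nothing to prove.
Otherwise $u\ge2k$. Put $\theta=u-k+1$, so that $2\theta\ge u+2$. Call a $t$-set
\emph{heavy} if it contains at least $\theta$ members of $\R_u$. Let $q$ be the
probability that a given $t$-set is heavy, so that $F(u)=1-nq$. We may assume $q>0$.

If some $\Z_j$ is heavy, then $|\R_u\cap\T_j|<k$ and decoding fails. Let $J$ be the
total weight $\sum\nu_j$ of the heavy sets $\Z_j$. Then $\E J=q$, and
Lemma~\ref{lem:heavy} below gives
\[
\E J^2\le\frac qt\sum_{j,l}\nu_j\nu_l|\Z_j\cap\Z_l|
=\frac qt\,N\Big(\frac tN\Big)^2=\frac qn .
\]
By the Cauchy--Schwarz inequality, $\Pr(J>0)\ge(\E J)^2/\E J^2\ge nq$. Hence
$\Pr(U\le u)\le F(u)$. \qed

\begin{lem}\label{lem:heavy}
Let $N\ge3t$ and $2\theta\ge u+2$. Let $\varphi(x)$ be the probability that two given
$t$-sets with $x$ common members are both heavy. Then $\varphi(x)\le qx/t$ for
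$0\le x\le t$.
\end{lem}
\begin{proof}
Two heavy sets must intersect, so $\varphi(0)=0$. Also $\varphi(t)=q$. Let $0<x<t$
and $\beta=x/t$. Fix a $t$-set $\Z$. Independently of $\R_u$, form $\Z'$ from a
uniform $x$-subset of $\Z$ and an independent uniform $(t-x)$-subset of its
complement. A given point outside $\Z$ is selected with probability
\[
\beta'=\frac{t-x}{N-t}\le\frac{1-\beta}2 .
\]

\emph{Case 1: $\beta\le1/3$.} Let $a=|\R_u\cap\Z|$ and $a'=|\R_u\cap\Z'|$. These
variables are exchangeable, so
\begin{equation}\label{eq:exch}
\varphi(x)=\Pr(\theta\le a\le a')+\Pr(\theta\le a<a').
\end{equation}
Condition on an $\R_u$ with $a\ge\theta$, and note that $u-a\le a-2$. We have
$a'-a=b'-b$, where
\[
b=|\R_u\cap(\Z\setminus\Z')|,\qquad b'=|\R_u\cap(\Z'\setminus\Z)|.
\]
These are independent hypergeometric variables. The first has $a$ draws with success
fraction $1-\beta$, and the second has $u-a$ draws with success fraction $\beta'$.
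For $z=1+1/\beta$, Hoeffding's comparison gives
\[
\E z^{b'-b}\le\big(1+\beta'(z-1)\big)^{u-a}\Big(\beta+\frac{1-\beta}z\Big)^a
\le\Big(\frac{1+\beta}{2\beta}\Big)^{u-a}\Big(\frac{2\beta}{1+\beta}\Big)^a
\le\Big(\frac{2\beta}{1+\beta}\Big)^2 .
\]
By Markov's inequality, still conditionally on $\R_u$,
\[
\Pr(a'\ge a)+\Pr(a'>a)\le\Big(1+\frac1z\Big)\Big(\frac{2\beta}{1+\beta}\Big)^2
=\frac{4\beta^2(1+2\beta)}{(1+\beta)^3}\le\beta .
\]
The last inequality is equivalent to $\beta+5\beta^2-\beta^3\le1$, which holds for
$\beta\le1/3$. Now \eqref{eq:exch} gives $\varphi(x)\le\beta q$.

\emph{Case 2: $1/3<\beta\le1/2$.} Here $\beta'\le\beta$. The required bound is an
instance of Frankl's intersection theorem for products~\cite{Frankl}. We include a
proof by Katona's circle method~\cite{Katona}.

Fix $\R_u$. On a circle of circumference one, place $\Z$ at $t$ equally spaced points
in random order. Independently, place its complement at $N-t$ equally spaced points in
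random order. For a position $s$, let $\Z'(s)$ consist of the points of $\Z$ in
$[s,s+\beta)$ and the points of the complement in $[s,s+\beta')$. For each $s$, this
set has the distribution of $\Z'$.

Fix the two orders, and let $\mathcal H$ be the set of $s$ for which $\Z'(s)$ is heavy.
Heavy sets intersect. Thus, if $s_0\in\mathcal H$, then
$\mathcal H\subseteq(s_0-\beta,s_0+\beta)$. For each $s\in(s_0-\beta,s_0)$, the sets
$\Z'(s)$ and $\Z'(s+\beta)$ are disjoint, so at most one of $s$ and $s+\beta$ is in
$\mathcal H$. Hence $\mathcal H$ has measure at most $\beta$. Averaging over the orders
gives $\Pr(\Z'\text{ is heavy}\mid\R_u)\le\beta$, and so $\varphi(x)\le\beta q$.

\emph{Case 3: $\beta>1/2$.} Let $\psi(y)=q-\varphi(t-y)$. This is the probability that
a $t$-set is heavy while a given set obtained from it by $y$ replacements is not.
Cases 1 and 2, together with $\varphi(0)=0$, give $\psi(y')\ge qy'/t$ for
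$t/2\le y'\le t$.

Put $y=t-x$ and $r=\lfloor t/y\rfloor$, so that $t/2<ry\le t$. Two $t$-sets that differ
by $ry$ replacements are joined by a chain of $r$ steps, each with $y$ replacements. A
union bound gives $\psi(ry)\le r\psi(y)$. Therefore $\psi(y)\ge qy/t$, which is the
claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:cutset}}\label{app:cutset}

\emph{Part (a).} Finner's inequality~\cite{Finner} implies the following. Suppose that
events $E_j$ depend only on the coordinates in $\T_j$ of a vector of independent random
variables. If $a_j\ge0$ and $\sum_{j:i\in\T_j}a_j\le1$ for every $i$, then
$\Pr(\bigcap_jE_j)\le\prod_j\Pr(E_j)^{a_j}$.

Fix a time by which each worker has responded with probability $p$. Let $E_j$ be the
event that at least $k$ members of $\T_j$ have responded, and take $a_j=\nu_jN/w$. By
\eqref{eq:balance} and Lemma~\ref{lem:entropy}(iii), the decoding probability is at
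most
\[
\Pr\big(\mathrm{Bin}(w,p)\ge k\big)^{N/w}.
\]
Fractional repetition attains this value at every time.

\emph{Part (b).} If $1/\omega$ is an integer, apply the law of large numbers to each of
the $1/\omega$ clusters. Suppose now that it is not. Choose $0<\delta<\min\{1/3,\omega\}$
so small that the interval
\[
\Big[\frac{1-\delta}\omega,\ \frac1{\omega-\delta}\Big]
\]
contains no integer.

We claim that two sets of the family, say $\T_1$ and $\T_2$, satisfy
$|\T_2\setminus\T_1|=\beta w$ with $\delta\le\beta\le1-\delta$. If not, the relation
$|\T_j\setminus\T_l|<\delta w$ is an equivalence relation, by the triangle inequality
and $2\delta<1-\delta$. Inequivalent sets share fewer than $\delta w$ members. By
\eqref{eq:balance}, $\sum_l\nu_l|\T_j\cap\T_l|/w=\omega$ for every $j$. The total weight
$\nu$ of each equivalence class therefore satisfies
$(1-\delta)\nu\le\omega\le\nu+\delta$. Summing over the $c$ classes gives
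$1-\delta\le c\omega\le1+c\delta$. This puts the integer $c$ in the interval above, a
contradiction.

Set
\[
p_0=\kappa/\omega<1,\qquad\eta=\kappa\delta(1-p_0)/4,\qquad p=p_0+\eta<1 .
\]
Let $\R$ and $\R'$ be independent random sets, each containing each worker independently
with probability $p$. Write $I(\R)=f(\R)-g(\R)$, the mutual information between $V$ and
$Y_\R$. By Lemma~\ref{lem:entropy}(ii),
\[
g(\R)-g(\R\setminus\T_j)=f(\R)-f(\R\setminus\T_j)-I(\R)\le|\R\cap\T_j|-I(\R).
\]
Hence, for every $j$,
\begin{equation}\label{eq:slack}
\E\big[g(\R)-g(\R\setminus\T_j)\big]\le pw-\E I(\R).
\end{equation}

Put $\B=\T_2\setminus\T_1$ and $\mathcal D=\R\setminus\T_1$. Also put
$\R''=(\R\setminus\T_2)\cup(\R'\cap\T_2)$, which has the same distribution as $\R$. Both
$\mathcal D$ and $\B$ avoid $\T_1$. Lemma~\ref{lem:entropy}(ii), monotonicity and
submodularity give
\begin{align*}
f\big(\mathcal D\cup(\R'\cap\B)\big)-f(\mathcal D)
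&\le\big[g(\R\cup(\R'\cap\T_2))-g(\R)\big]+\big[g(\R)-g(\mathcal D)\big]\\
&\le\big[g(\R'')-g(\R''\setminus\T_2)\big]+\big[g(\R)-g(\R\setminus\T_1)\big].
\end{align*}
By \eqref{eq:slack}, the right side has expectation at most $2(pw-\E I(\R))$.

To bound the left side, add the new workers to $\mathcal D$ one at a time. Since
$\mathcal D\cap\T_2=\R\cap\B$, Lemma~\ref{lem:entropy}(i) shows that the left side is at
least
\[
\min\{k,|(\R\cup\R')\cap\B|\}-|\R\cap\B| .
\]
The count inside the minimum is binomial, with mean $(2p-p^2)\beta w$ and variance at most
$N$. Taking expectations and dividing by $N$, we obtain
\[
2\Big(p\omega-\frac{\E I(\R)}N\Big)
\ge\min\{\kappa-p\beta\omega,\ p(1-p)\beta\omega\}-N^{-1/2}.
\]
At $p=p_0$, the minimum equals $\kappa\min\{1-\beta,(1-p_0)\beta\}\ge4\eta$. It is
$1$-Lipschitz in $p$, so at $p=p_0+\eta$ it is at least $3\eta$. Since
$p\omega\le\kappa+\eta$, we conclude that
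\[
k-\E I(\R)\ge\tfrac12\big(\eta N-\sqrt N\big).
\]

Adding one worker changes $I$ by at most one, and decoding requires $I(\R)=k$. The bounded
differences inequality~\cite{McDiarmid} therefore gives $\Pr(\R\text{ decodes})\to0$.
Finally, let $u=\lfloor(p_0+\eta/2)N\rfloor$. Then $\Pr(|\R|\ge u)\to1$, while monotonicity
gives
\[
\Pr(\R\text{ decodes})\ge\Pr(|\R|\ge u)\Pr(U\le u).
\]
Thus $\Pr(U\le u)\to0$, and the claim holds with $\eta_0=\eta/2$. \qed

\end{document}
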